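# How Much Can Augmentation Reduce the Bias of the Functional Halfspace Median?

Claude

*Autonomous unpublished manuscript*

The multivariate functional halfspace depth is often applied to a curve together with transforms of that curve. We study the maximum $L^2$ bias of the resulting median curve when $K-1\ge1$ linear transforms are added, for Gaussian curves with a fraction $\varepsilon<1/3$ of arbitrary outliers. Let $\tau$ and $\lambda$ be the trace and the largest eigenvalue of the covariance operator, and let $b$ be the maximum bias of Tukey's median at the standard normal distribution. With derivatives and integrals, in any number, the maximum bias is exactly $b\sqrt\tau$, more than twice that of the cross-sectional median. No linear augmentation gives less than $b\max(\lambda,\tau/K)^{1/2}$. For a known nondegenerate covariance, suitably chosen time-changed copies of the curve reach this bound within a factor 3. The factor tends to one as $K\lambda/\tau$ tends to zero or infinity.

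Keywords: statistical depth, functional data, maximum bias, Tukey median, Kadison–Singer problem.

## 1 Introduction

Samples of curves often contain a few that were produced by a different mechanism than the rest, and an estimate of the central curve should be insensitive to them. Claeskens, Hubert, Slaets and Vakili (2012) obtain such an estimate from their multivariate functional halfspace depth (MFHD). Its deepest curve, the MFHD median, passes through the Tukey (1975) median of the data at each time.

An attractive part of their proposal is that univariate curves can first be *augmented*, so that they become multivariate. Derivatives had been used in this way by Cuevas et al. (2007). Claeskens et al. (2012) also add integrals and warping functions, and they leave the choice of transforms open. We ask how much robustness the median curve can gain from this freedom, and which transforms deliver the gain.

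Later work on such depths has dealt with consistency (Nagy et al., 2016) and with outlier detection (Hubert et al., 2015). For the latter purpose Nagy et al. (2017) use the values of a curve at several times jointly. We know of no result on the maximum bias of an augmented median curve.

In finite dimension the bias is well understood. At the standard normal distribution in dimension at least two, with a fraction $\varepsilon<1/3$ of outliers, Tukey's median has maximum bias $b$ (Chen and Tyler, 2002). The univariate median has maximum bias $b_1$. Here

$$b=\Phi^{-1}\Big(\frac12+\frac{\varepsilon}{1-\varepsilon}\Big),\qquad b_1=\Phi^{-1}\Big(\frac12+\frac{\varepsilon}{2(1-\varepsilon)}\Big),\tag{1}$$

and strict convexity of $\Phi^{-1}$ on $[1/2,1)$ gives $b>2b_1$. In dimension $d$, the coordinatewise and geometric medians have bias of order $\varepsilon\sqrt d$ (Chen et al., 2018; Lai et al., 2016). For a covariance with trace $\tau$ and largest eigenvalue $\lambda$, the optimal squared error from $N$ observations has order $\tau/N+\varepsilon^2\lambda$ (Minasyan and Zhivotovskiy, 2023).

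For identity covariance, it follows at once that Tukey medians on blocks of $K$ coordinates have bias of order $\varepsilon\sqrt{d/K}$. An augmentation has much more freedom than such a partition, since it can use different, overlapping linear measurements at every time. Moreover, the values of a curve are strongly dependent.

For Gaussian curves, $\varepsilon<1/3$ and linear augmentations with $K\ge2$ components, we prove the following about the maximum $L^2$ bias of the MFHD median.

1. Derivatives and integrals give exactly $b\sqrt\tau$, whatever their number. This is the largest value that any linear augmentation can have.
2. Every linear augmentation gives at least $b\max(\lambda,\tau/K)^{1/2}$. Hence at least five components are needed to improve on the cross-sectional median.
3. If the covariance is known and nondegenerate, time-changed copies of the curve attain this lower bound within a factor 3. They are selected with the theorem of Marcus et al. (2015) that solved the Kadison–Singer problem.

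Section 2 states these results, with versions for other multivariate medians and for finite samples. Section 3 treats stationary curves, for which the bias with equally spaced lags can be computed exactly. Section 4 discusses what remains open. The Appendix lists the assumptions and contains the proofs.

## 2 Definition and maximum bias of augmented median curves

### 2.1 Notation

Let $U=[0,1]$, and let $\mathbb B=\mathcal C^p(U)$ for some integer $p\ge0$. The regular curves have the law $P$ of $\mathcal Y=m+\mathcal Z$, where $m\in\mathbb B$ and $\mathcal Z$ is a nonzero centered Gaussian element of $\mathbb B$. This model, labelled (A.1), is assumed throughout. We write

$$\sigma^2(t)=\operatorname{Var}\mathcal Z(t),\qquad \tau=\int_U\sigma^2(t)\,dt,$$

and $\lambda$ for the largest eigenvalue of the covariance operator on $L^2(U)$. The observed curves have law $G=(1-\varepsilon)P+\varepsilon Q$, where $Q$ is any distribution on $\mathbb B$. We always take $0<\varepsilon<1/3$ and $K\ge2$.

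The Euclidean norm is $|\cdot|$, the operator norm of a matrix is $\|\cdot\|$, and $N_K$ is the standard normal distribution on $\mathbb R^K$. We abbreviate

$$\Psi_K=\big\{\lambda^{1/3}+(\tau/K)^{1/3}\big\}^3\le 8\max(\lambda,\tau/K).$$

**Definition 1.** *A linear augmentation of order $K$ is a family $L=(L_t)_{t\in U}$ of continuous linear maps $L_t:\mathbb B\to\mathbb R^K$ such that*

- *the first coordinate of $L_tf$ is $f(t)$;*
- *$t\mapsto L_tf$ is measurable for every $f$;*
- *$\Sigma(t)=\operatorname{Cov}(L_t\mathcal Z)$ is nonsingular for almost all $t$.*

The last requirement excludes redundant components. The maps may be nonlocal, and they may depend on the covariance and on $\varepsilon$. We put $\|x\|_t=\{x'\Sigma(t)^{-1}x\}^{1/2}$.

Two kinds of augmentation play a special role. Write $f^{(-j)}$ for the $j$-fold integral of $f$ from $0$.

- $L$ is *of differential type* if, for some $q\ge0$, each coordinate of $L_tf$ is a linear combination of $f^{(-q)}(t),\dots,f^{(p)}(t)$. The coefficients may depend on $t$. The pairs (curve, derivative) and (acceleration, velocity) of Claeskens et al. (2012) are of this type.
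- $L$ is an *augmentation by copies* if $L_tf=(f(t),f(h_2(t)),\dots,f(h_K(t)))$ for fixed maps $h_k:U\to U$, not necessarily monotone. We call it continuous if all $h_k$ are continuous.

### 2.2 Population results

#### 2.2.1 A general multivariate median

Let $T$ be a measurable affine equivariant location functional on $\mathbb R^K$, for instance the deepest point of an affine invariant depth. Let $G_t$ be the image of $G$ under $L_t$.

**Definition 2.** *The augmented median curve is $M(t;G)$, the first coordinate of $T(G_t)$. Its maximum bias is*

$$B_T(L)=\sup_Q\Big[\int_U\{M(t;G)-m(t)\}^2dt\Big]^{1/2}.$$

We suppose that $T$ has sensitivity $\kappa\ge1$ in the sense of (A.3): a perturbation of $N_K$ of size $\delta\le\varepsilon$ in total variation moves $T$ by at most $\kappa\delta$.

**Theorem 1.** *Let the curves be Gaussian, let $T$ satisfy (A.3), and consider linear augmentations of order $K$.*

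*(i) If $L$ is of differential type, then $\varepsilon\sqrt\tau/\kappa\le B_T(L)\le\kappa\varepsilon\sqrt\tau$.*

*(ii) Every $L$ satisfies $B_T(L)\ge(\varepsilon/\kappa)\max\{\lambda,\tau/(8K)\}^{1/2}$.*

*(iii) If the covariance is nondegenerate as in (A.2), the infimum of $B_T(L)$ over continuous augmentations by copies is at most $\kappa\varepsilon\sqrt{\Psi_K}$.*

Claeskens et al. (2012, Section 5) suggest projection depth (Zuo, 2003) as a more robust building block. For $\varepsilon\le1/8$ its median satisfies (A.3) with an absolute constant $\kappa$; see Section A.1. In this range, therefore, that substitution changes the bounds above only by constant factors.

#### 2.2.2 The halfspace median

The halfspace depth $\mathrm{HD}(x;F)$ is the infimum of $F(H)$ over closed halfspaces $H$ containing $x$. Its maximizers form a nonempty compact convex set (Rousseeuw and Ruts, 1999), and Tukey's median is the center of gravity of this set. With this choice of $T$, the curve $M$ is the first component of the MFHD median, and we write $B(L)$ for its maximum bias. The weight function of the MFHD does not enter $M$.

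The natural benchmark is the cross-sectional median of the unaugmented curves. Its maximum bias is $b_1\sqrt\tau$, attained by outliers that lie far above $m$ on all of $U$.

**Theorem 2.** *For Gaussian curves, every linear augmentation satisfies $B(L)\le b\sqrt\tau$. If $L$ is of differential type, of any order $K\ge2$, then*

$$B(L)=b\sqrt\tau>2b_1\sqrt\tau .$$

For the pair (curve, derivative), with $\sigma>0$ on $U$, the bias approaches this value under outliers $\mathcal Y+n\sigma$ as $n\to\infty$. For stationary curves these are plain vertical shifts, the kind of outlier used in the first simulation of Claeskens et al. (2012).

Our main result shows how far the best augmentation can go.

**Theorem 3.** *Let the curves be Gaussian.*

*(i) Every linear augmentation of order $K\ge2$ satisfies*

$$B(L)\ge b\,\max(\lambda,\tau/K)^{1/2}.$$

*This holds even if the outliers are restricted to the form $\mathcal Y+\xi$ with a nonrandom $\xi\in\mathbb B$.*

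*(ii) If the covariance is nondegenerate as in (A.2), then for each $\eta>0$ there is a continuous augmentation by copies, of order $K$, such that*

$$B(L)^2\le b^2\Big[\big\{\lambda^{1/3}+(\tau/K)^{1/3}\big\}^3+\eta\Big].$$

*It depends only on the covariance, $K$ and $\eta$.*

The ratio of the two resulting bounds on $\inf_LB(L)$ is at most $2\sqrt2$. It tends to one when $K\lambda/\tau\to0$, also for fixed $K$, and when $K\lambda/\tau\to\infty$. Since $b>2b_1$, part (i) has the following consequence.

**Corollary 1.** *For Gaussian curves and any linear augmentation of order $2$, $3$ or $4$, the MFHD median has strictly larger maximum bias than the cross-sectional median.*

Section 3 shows that order 5 can suffice for an improvement.

### 2.3 Finite sample results

Let $G_N$ be the empirical distribution of $N$ independent, fully observed curves from $G$, and let $T$ be Tukey's median. With positive probability all curves are outliers, so the worst-case mean squared error is infinite. We therefore truncate the error at one standard deviation and put

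$$R_N(L)=\sup_Q E\int_U\min\big[\{M(t;G_N)-m(t)\}^2,\ \sigma^2(t)\big]\,dt.$$

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds for Gaussian curves, $\varepsilon\le1/5$ and linear augmentations of order $K$.*

*(i) Every $L$ satisfies $R_N(L)\ge c\,\tau(1/N+\varepsilon^2/K)$.*

*(ii) If $L$ is of differential type and $N\ge CK/\varepsilon^2$, then $R_N(L)\ge\varepsilon^2\tau/2$.*

*(iii) If (A.2) holds, $K\le\tau/\lambda$ and $N\ge CK$, then some continuous augmentation by copies satisfies $R_N(L)\le C\tau(1/N+\varepsilon^2/K)$.*

Under the conditions of (iii), the order $\tau/N+\varepsilon^2\lambda$ is thus attainable exactly when $K$ is at least of order $\min(N\varepsilon^2,\tau/\lambda)$.

## 3 Example

Let $\mathcal Z$ be stationary, with variance $\tau$ and correlation function $\gamma$. Consider the equally spaced lags

$$h_k(t)=t+(k-1)/K\pmod 1,\qquad k=2,\dots,K,$$

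which require no knowledge of $\gamma$. Let $\Gamma_K$ be the $K\times K$ matrix with entries $\gamma(|i-j|/K)$.

**Proposition 1.** *For stationary Gaussian curves with $\Gamma_K$ nonsingular, these lags give*

$$B(L)^2=b^2\tau\|\Gamma_K\|/K .$$

*If moreover $\gamma$ is nonnegative and nonincreasing, then $B(L)^2\le b^2(\tau/K+2\lambda)$.*

When $\gamma$ vanishes at the nonzero multiples of $1/K$, the lags attain the bound of Theorem 3(i). They are then exactly optimal among all linear augmentations of order $K$. For Ornstein–Uhlenbeck, Matérn and squared exponential correlations they are optimal within a factor $\sqrt3$.

As an illustration take $\tau=1$ and $\gamma(s)=\exp(-32\pi^2s^2)$. After rescaling time, this is the kernel from which the second simulation setting of Claeskens et al. (2012) is built. For $\varepsilon=0.1$ the cross-sectional median has maximum bias $0.140$. The table evaluates the formulas above, using $\lambda\ge\iint\gamma(|s-t|)\,ds\,dt\approx0.0966$ in the last row.

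| $K$ | 2 | 4 | 5 | 8 | 12 |
|---|---|---|---|---|---|
| Derivatives or integrals | 0.282 | 0.282 | 0.282 | 0.282 | 0.282 |
| Equally spaced lags | 0.200 | 0.141 | 0.126 | 0.100 | 0.090 |
| Lower bound for every $L$ | 0.200 | 0.141 | 0.126 | 0.100 | 0.088 |

## 4 Discussion

The two kinds of augmentation differ for a simple reason. At each time, outliers can move Tukey's median by a Mahalanobis distance $b$. With derivatives and integrals they can spend this whole displacement on the curve itself, at nearly all times simultaneously. With copies, $K$ different times share one Tukey median, and hence one displacement. Theorem 3(i) shows that no linear scheme can divide the squared bias by more than $K$.

These conclusions concern the bias of the central curve. They do not contradict the usefulness of derivatives for ranking curves or for detecting outlying shapes.

Several questions remain. We have not determined the optimal constant when $\lambda$ and $\tau/K$ are comparable. The copies in Theorem 3(ii) come from an existence theorem and use the covariance, so a data-driven choice would be valuable. Finally, warping functions estimated from the individual curves are nonlinear transforms, and our lower bounds do not cover them.

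## A Appendix

### A.1 Assumptions

**(A.1)** $\mathcal Y=m+\mathcal Z$, where $m\in\mathbb B$ and $\mathcal Z$ is a nonzero centered Gaussian element of $\mathbb B$.

**(A.2)** The vector $(\mathcal Z(t_1),\dots,\mathcal Z(t_K))$ has a nonsingular covariance matrix for all distinct $t_1,\dots,t_K\in(0,1)$.

**(A.3)** $T$ is measurable and affine equivariant. For some $\kappa\ge1$, we have $|T(F)|\le\kappa\,d_{TV}(F,N_K)$ whenever $d_{TV}(F,N_K)\le\varepsilon$. Here $d_{TV}(F,F')=\sup_A|F(A)-F'(A)|$.

To check (A.3) for the projection median, let $\delta=d_{TV}(F,N_K)\le1/8$ and $a=\Phi^{-1}(1/2+\delta)$. Every projection of $F$ on a unit vector has its median in $[-a,a]$, and its median absolute deviation between two positive absolute constants $c_1$ and $c_2$. The outlyingness is therefore at most $a/c_1$ at the origin and at least $(|x|-a)/c_2$ at $x$. So every deepest point has norm at most $(1+c_2/c_1)a$, which is bounded by an absolute multiple of $\delta$.

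### A.2 Proofs of Section 2

Statements about a time $t$ refer to those $t$ for which $\Sigma(t)$ is nonsingular. For a distribution $G$ on $\mathbb B$ write

$$e(t)=M(t;G)-m(t),\qquad \rho(t)=\|T(G_t)-L_tm\|_t .$$

By the Cauchy–Schwarz inequality,

$$|a'\{T(G_t)-L_tm\}|\le\rho(t)\{a'\Sigma(t)a\}^{1/2}\qquad(a\in\mathbb R^K).\tag{2}$$

In particular $|e(t)|\le\rho(t)\sigma(t)$. The map $x\mapsto\Sigma(t)^{-1/2}(x-L_tm)$ sends the law of $L_t\mathcal Y$ to $N_K$; we call it standardization. Throughout, $0/0$ is read as $0$.

**Lemma 1.** *Let $T$ be affine equivariant. There is a function $g$ with $g(0)=0$ such that*

$$T\{(1-\varepsilon)N_K+\varepsilon N(ru,I)\}=g(r)u$$

*for all $r\ge0$ and all unit vectors $u$. If $Q$ is the law of $\mathcal Y+\xi$, then*

$$e(t)=g(r_t)\,\xi(t)/r_t,\qquad r_t=\|L_t\xi\|_t.\tag{3}$$

*Under (A.3), $g(r)\ge\varepsilon r/2$ for $0\le r\le2/\kappa$.*

*Proof.* The mixture is invariant under all orthogonal maps that fix $ru$, so its $T$-value is a multiple of $ru$. By equivariance the multiple does not depend on $u$. Standardization gives $T(G_t)-L_tm=g(r_t)L_t\xi/r_t$, and the first coordinate of this identity is (3).

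For the last claim, translate the mixture by $-\varepsilon ru$. It becomes the law of $W+Su$, with $W\sim N_K$ and an independent $S$ satisfying $ES=0$ and $ES^2\le\varepsilon r^2$. Let $\varphi$ be the standard normal density. By Taylor's formula, the total variation distance of this law from $N_K$ is

$$\tfrac12\|E\varphi(\cdot-S)-\varphi\|_1\le\tfrac14ES^2\,\|\varphi''\|_1\le\varepsilon r^2/4,$$

since $\|\varphi''\|_1=4\varphi(1)<1$. For $r\le2/\kappa$ this distance is at most $\varepsilon$. Then (A.3) gives $|g(r)-\varepsilon r|\le\kappa\varepsilon r^2/4\le\varepsilon r/2$. $\square$

The next lemma supplies the shifts $\xi$. Part (c) is an elementary relative of Lusin-type theorems for derivatives (Alberti, 1991).

**Lemma 2.** *Let $L$ be a linear augmentation of order $K$.*

*(a) There is $\xi\in\mathbb B$ with $\int_U\xi^2=\lambda$ and $\|L_t\xi\|_t\le1$ for almost all $t$.*

*(b) If $\xi$ is random with the law of $\mathcal Z$, then for almost all $t$*

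$$E\frac{\xi(t)^2}{\|L_t\xi\|_t^2}=\frac{\sigma^2(t)}K,\qquad E\big[\xi(t)^2\,1\{\|L_t\xi\|_t^2\le4K\}\big]\ge\frac{\sigma^2(t)}2 .$$

*(c) If $L$ is of differential type, there are $\xi_n\in\mathcal C^\infty(U)$ such that $\xi_n(t)\to\sigma(t)$ and $\|L_t\xi_n\|_t\to1$ for almost all $t$.*

*Proof.* (a) Let $\phi$ be a unit eigenfunction for $\lambda$, and put $\zeta=\lambda^{-1/2}\int\mathcal Z\phi$, a standard normal variable. The Bochner integral $\xi=E(\zeta\mathcal Z)$ lies in $\mathbb B$ and equals $\sqrt\lambda\,\phi$. For $a\in\mathbb R^K$,

$$a'L_t\xi=E(\zeta\,a'L_t\mathcal Z)\le\{a'\Sigma(t)a\}^{1/2}.$$

Hence $\|L_t\xi\|_t\le1$.

(b) The vector $W=\Sigma(t)^{-1/2}L_t\xi$ has law $N_K$. After a rotation we may assume $\xi(t)=\sigma(t)W_1$. By symmetry $E(W_1^2/|W|^2)=1/K$. Furthermore

$$E[W_1^2\,1\{|W|^2>4K\}]\le\frac{E(W_1^2|W|^2)}{4K}=\frac{K+2}{4K}\le\frac12 .$$

(c) Put $J_tf=(f^{(-q)}(t),\dots,f^{(p)}(t))$. We first show that every measurable $v:U\to\mathbb R^{p+q+1}$ is a limit in measure of functions $t\mapsto J_t\xi_n$ with $\xi_n$ smooth. It suffices to treat continuous $v$.

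Divide $U$ into $n$ equal intervals. On each, take the polynomial of degree at most $p+q$ whose derivatives of orders $0,\dots,p+q$ at the midpoint are the coordinates of $v$ there. Multiply it by a smooth cutoff that vanishes near the endpoints and equals one on a central subinterval of relative length $1-1/n$.

These pieces form a smooth function $F_n$ that vanishes near $0$. Therefore $\xi_n=F_n^{(q)}$ satisfies $J_t\xi_n=(F_n(t),\dots,F_n^{(p+q)}(t))$. On the central subintervals, whose total length tends to one, the difference between this vector and $v(t)$ tends to zero uniformly. This proves the claim.

Apply the claim to $v(t)=E\{\mathcal Z(t)J_t\mathcal Z\}/\sigma(t)$, and pass to a subsequence that converges almost everywhere. Since $L_tf$ is a linear function of $J_tf$, the vectors $L_t\xi_n$ converge to the first column of $\Sigma(t)$ divided by $\sigma(t)$. This limit has first coordinate $\sigma(t)$ and $\|\cdot\|_t$-norm one. $\square$

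The next lemma concerns a single time point. Part (a) with $\Delta=0$ is the upper bound of Chen and Tyler (2002), who also analysed point-mass contamination as in (c).

**Lemma 3.** *Let $T$ be Tukey's median and $F=(1-\varepsilon)N_K+\varepsilon F'$. Let $\tilde F$ be a distribution with $|\tilde F(H)-F(H)|\le\Delta$ for all closed halfspaces $H$.*

*(a) $\Phi(|T(\tilde F)|)\le\frac12+\frac{\varepsilon+2\Delta}{1-\varepsilon}$. In particular $|T(F)|\le b$.*

*(b) The function $g$ of Lemma 1 satisfies $g(r)\to b$ as $r\to\infty$.*

*(c) If $F'$ is the point mass at $z$, with $|z|\le\varepsilon$ and $\Delta\le\varepsilon/4$, then $T(\tilde F)=z$.*

*Proof.* (a) We have $\mathrm{HD}(0;\tilde F)\ge(1-\varepsilon)/2-\Delta$ and $\mathrm{HD}(x;\tilde F)\le(1-\varepsilon)\Phi(-|x|)+\varepsilon+\Delta$. Compare the two bounds at the deepest point $x=T(\tilde F)$.

(b) Consider the mixture in Lemma 1. The closed halfspace with inner unit normal $v$ and with $su$ on its boundary has mass

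$$f_r(s,a)=(1-\varepsilon)\Phi(-sa)+\varepsilon\Phi((r-s)a),\qquad a=v'u .$$

As $K\ge2$, the depth of $su$ is $\min_{-1\le a\le1}f_r(s,a)$.

Fix $s_0\in(0,b)$. Then $f_r(s_0,-r^{-1/2})\to(1-\varepsilon)/2$ as $r\to\infty$. We show that nonnegative values of $a$ give a larger mass. Choose $a_0\in(0,1)$ so small that

$$(1-\varepsilon)\Phi(-s_0a_0)+\varepsilon/2>(1-\varepsilon)/2.$$

For $r\ge s_0$, the left side is a lower bound for $f_r(s_0,a)$ on $[0,a_0]$. On $[a_0,1]$,

$$f_r(s_0,a)\ge(1-\varepsilon)\Phi(-s_0)+\varepsilon\Phi((r-s_0)a_0)\longrightarrow(1-\varepsilon)\Phi(-s_0)+\varepsilon .$$

This limit exceeds $(1-\varepsilon)/2$ because $s_0<b$.

For large $r$, the minimum at $s_0$ is therefore attained at some $a<0$. For this $a$, the function $s\mapsto f_r(s,a)$ is strictly increasing. So every $su$ with $s<s_0$ is less deep than $s_0u$. Since $g(r)u$ is a deepest point, $g(r)\ge s_0$. Part (a) gives $g(r)\le b$.

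(c) We have

$$\mathrm{HD}(z;F)=\varepsilon+(1-\varepsilon)\Phi(-|z|)\ge(1-\varepsilon)/2+0.6\,\varepsilon.$$

For $x\ne z$, choose a unit vector $v$ orthogonal to $x-z$ with $v'x\ge0$. For $\delta>0$, the halfspace $\{y:(v+\delta(x-z))'(y-x)\ge0\}$ contains $x$ but not $z$. Its $N_K$-mass tends to $\Phi(-v'x)\le1/2$ as $\delta\to0$. Thus $\mathrm{HD}(x;F)\le(1-\varepsilon)/2$. The gap $0.6\,\varepsilon$ exceeds $2\Delta$, so $z$ is the only deepest point of $\tilde F$. $\square$

The construction uses the following result of Marcus et al. (2015, Corollary 1.5).

> Let $u_1,\dots,u_n\in\mathbb C^d$ satisfy $\sum u_iu_i^*=I$ and $|u_i|^2\le\delta$. For every integer $\ell\ge1$, the indices can be partitioned into $\ell$ sets $A$, each with $\|\sum_{i\in A}u_iu_i^*\|\le(\ell^{-1/2}+\delta^{1/2})^2$.

The conclusion also holds when $\sum u_iu_i^*\le I$, because we can add vectors of squared norm at most $\delta$ until the sum equals $I$.

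**Lemma 4.** *Assume (A.2) and let $\eta>0$. There are a continuous augmentation by copies of order $K$ and a function $w\ge0$ with $\int_Uw\le\Psi_K+\eta$, both depending only on the covariance, $K$ and $\eta$, with the following property. For every affine equivariant $T$, every distribution $G$ on $\mathbb B$ at which $M$ is defined, and every $\beta>0$,*

$$\int_{\{\rho\le\beta\}}e(t)^2dt\le\int_{\{\rho\le\beta\}}\rho(t)^2w(t)\,dt.\tag{4}$$

*Proof.* *Step 1: change of time.* By (A.2), $\sigma>0$ on $(0,1)$. Hence $t\mapsto\tau^{-1}\int_0^t\sigma^2$ is a homeomorphism of $U$. Let $\psi$ be its inverse, and put

$$V_x=\frac{\mathcal Z(\psi(x))}{\sigma(\psi(x))},\qquad 0<x<1.$$

These are unit vectors in the Hilbert space of square integrable random variables, and they depend continuously on $x$. The operator $\zeta\mapsto E\{\zeta\mathcal Z(\cdot)\}$ into $L^2(U)$ has squared norm $\lambda$. With $\mu=\lambda/\tau$, it follows that

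$$\int_0^1\langle V_x,\zeta\rangle^2dx\le\mu\|\zeta\|^2 .$$

For $n>K$, let $I_i=((i-1)/n,i/n)$ and $v_i=n\int_{I_i}V_x\,dx$. Then $\|v_i\|\le1$, and Jensen's inequality gives $\sum_i\langle v_i,\zeta\rangle^2\le n\mu\|\zeta\|^2$. By bounded convergence,

$$\omega_n^2:=\sum_i\int_{I_i}\|V_x-v_i\|^2dx\longrightarrow0 .$$

*Step 2: blocks.* Let $\theta=\mu^{1/3}K^{-2/3}$ and $\ell=\lceil n\theta\rceil$. Apply the quoted result to the vectors $v_i/\sqrt{n\mu}$ in their linear span. This partitions $\{1,\dots,n\}$ into $\ell$ sets, on each of which the Gram matrix of the $v_i$ has norm at most

$$\big(1+\sqrt{n\mu/\ell}\big)^2\le\Lambda:=\big(1+\sqrt{\mu/\theta}\big)^2 .$$

Cut each set into blocks of size $K$ and at most one smaller block. There are at most $n/K+\ell$ blocks, and the bound $\Lambda$ holds for each. For every block $S$ choose a set $S^+\supset S$ of exactly $K$ indices.

*Step 3: the augmentation.* Write $x_i(y)=(i-1)/n+y$ for $0<y<1/n$. If $x=x_i(y)$ and $i$ belongs to the block $S$, let $\pi_1(x),\dots,\pi_K(x)$ be the points $x_j(y)$, $j\in S^+$. List them with $\pi_1(x)=x$ and the others in increasing order.

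Within distance $n^{-2}$ of each interior grid point $i/n$, replace each $\pi_k$ by its linear interpolant. Extend it continuously to $0$ and $1$. Two affine functions that differ at an endpoint agree at most once. So for all but finitely many $x$, the $\pi_k(x)$ are distinct points of $(0,1)$. By (A.2), the maps $h_k=\psi\circ\pi_k\circ\psi^{-1}$ define a continuous augmentation by copies.

*Step 4: the error in a block.* Call $y$ regular if $n^{-2}\le y\le n^{-1}-n^{-2}$. Fix a regular $y$ and a block $S$, and put $t_i=\psi(x_i(y))$ for $i\in S$.

The maps $L_{t_i}$, $i\in S$, differ only by a permutation of coordinates. By equivariance, the $\rho(t_i)$ have a common value $\rho$, and the $e(t_i)$ are coordinates of one vector $T(G_t)-L_tm$. Let $d_i=e(t_i)/\sigma(t_i)$, and let $\Gamma_S(y)$ be the correlation matrix of $(\mathcal Z(t_i))_{i\in S}$.

Apply (2) with coefficients $d_i/\sigma(t_i)$ on $S$ and zero elsewhere. This gives $|d|^2\le\rho\{d'\Gamma_S(y)d\}^{1/2}$, and hence

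$$\sum_{i\in S}\frac{e(t_i)^2}{\sigma^2(t_i)}\le\rho^2\,\|\Gamma_S(y)\|.\tag{5}$$

Define $w(t_i)=\sigma^2(t_i)\|\Gamma_S(y)\|/|S|$ at these times, and $w=\sigma^2$ at all others. Note that $\sigma^2(t)\,dt=\tau\,dx$. Integrate (5) over the regular $y$ with $\rho\le\beta$, sum over the blocks, and use $e^2\le\rho^2\sigma^2$ at the remaining times. This proves (4).

*Step 5: the integral of $w$.* The triangle inequality for operator norms gives

$$\|\Gamma_S(y)\|^{1/2}\le\sqrt\Lambda+\Big(\sum_{i\in S}\|V_{x_i(y)}-v_i\|^2\Big)^{1/2}.$$

The points $x_i(y)$ with $y$ not regular have total measure $2/n$. By Minkowski's inequality,

$$\frac1\tau\int_Uw\le\sum_S\int_0^{1/n}\|\Gamma_S(y)\|\,dy+\frac2n\le\Big\{\sqrt{\Lambda(1/K+\ell/n)}+\omega_n\Big\}^2+\frac2n .$$

As $n\to\infty$ the right side tends to

$$\Lambda(1/K+\theta)=(\mu^{1/3}+K^{-1/3})^3=\Psi_K/\tau.$$

It remains to take $n$ large. $\square$

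**Proof of Theorem 1**

*Proof.* After standardization, $G_t$ is within total variation distance $\varepsilon$ of $N_K$. Hence $\rho\le\kappa\varepsilon$. The upper bound in (i) now follows from (2), and (iii) follows from Lemma 4.

By Lemma 1, every $\xi\in\mathbb B$ satisfies

$$B_T(L)^2\ge\frac{\varepsilon^2}4\int_U\xi(t)^2\,1\{\|L_t\xi\|_t\le2/\kappa\}\,dt .$$

Inserting $2/\kappa$ times the curve of Lemma 2(a) gives the lower bound $\varepsilon^2\lambda/\kappa^2$. Inserting $1/(\kappa\sqrt K)$ times the random curve of Lemma 2(b) and taking expectations gives $\varepsilon^2\tau/(8\kappa^2K)$. Fubini's theorem applies because $L_tf$ is measurable in $t$ and continuous in $f$, hence jointly measurable. This proves (ii).

For the lower bound in (i), insert $s\xi_n$ with $\xi_n$ from Lemma 2(c) and $0<s<2/\kappa$. Fatou's lemma gives $B_T(L)^2\ge\varepsilon^2s^2\tau/4$. Let $s\uparrow2/\kappa$. $\square$

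**Proof of Theorem 2**

*Proof.* Lemma 3(a) gives $\rho\le b$, so $B(L)^2\le b^2\tau$ by (2).

For $\xi\in\mathbb B$, let $Q$ be the law of $\mathcal Y+n\xi$ and let $n\to\infty$. By (3), Lemma 3(b) and Fatou's lemma, every linear augmentation satisfies

$$B(L)^2\ge b^2\int_U\frac{\xi(t)^2}{\|L_t\xi\|_t^2}\,dt\qquad\text{for all }\xi\in\mathbb B.\tag{6}$$

If $L$ is of differential type, insert the curves of Lemma 2(c). A second application of Fatou's lemma gives $B(L)^2\ge b^2\tau$.

For $L_tf=(f(t),f'(t))$ and $\sigma>0$, the single curve $\xi=\sigma$ suffices. Indeed, $(\sigma(t),\sigma'(t))$ is the first column of $\Sigma(t)$ divided by $\sigma(t)$. $\square$

**Proof of Theorem 3**

*Proof.* (i) Inequality (6) was obtained from outliers of the stated form. With the curve of Lemma 2(a), its right side is at least $b^2\lambda$. With the random curve of Lemma 2(b), its right side has expectation $b^2\tau/K$.

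(ii) Since $\rho\le b$, this is Lemma 4 with $\beta=b$. $\square$

**Proof of Theorem 4**

*Proof.* Let $\Delta_t$ be the supremum over closed halfspaces of the absolute difference between $G_t$ and its empirical version. Halfspaces in $\mathbb R^K$ have VC dimension $K+1$. The VC bound (Vershynin, 2018, Theorem 8.3.23) and the bounded differences inequality (McDiarmid, 1989) give

$$E\Delta_t\le C_1\sqrt{K/N},\qquad \Pr(\Delta_t\ge E\Delta_t+s)\le e^{-2Ns^2}\quad(s>0).\tag{7}$$

Here and below the $C_j$ are absolute constants. In particular $E\Delta_t^2\le C_2K/N$. In this proof $e$ and $\rho$ refer to $G_N$.

(i) First take $Q=P$. By translation equivariance, $e(t)$ is the error of the sample mean at $t$ plus a function of the residuals of the augmented sample. These two terms are independent, and the first is $N(0,\sigma^2(t)/N)$. Shifting a centered normal law does not increase its mass on a centered interval. Hence

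$$\Pr\{|e(t)|\ge\sigma(t)/\sqrt N\}\ge2\Phi(-1)>0.3,$$

and $R_N(L)\ge0.3\,\tau/N$. This proves (i) if $N<64C_1^2K/\varepsilon^2$.

Otherwise, (7) and Markov's inequality give $\Pr(\Delta_t\le\varepsilon/4)\ge1/2$. Let $Q$ be the point mass at $m+\xi$. If $\|L_t\xi\|_t\le\varepsilon$ and $\Delta_t\le\varepsilon/4$, then $e(t)=\xi(t)$ by Lemma 3(c), and $|\xi(t)|\le\sigma(t)$. Thus

$$R_N(L)\ge\frac12\int_U\xi(t)^2\,1\{\|L_t\xi\|_t\le\varepsilon\}\,dt.\tag{8}$$

Insert $\varepsilon/(2\sqrt K)$ times the random curve of Lemma 2(b) and take expectations. This gives $R_N(L)\ge\varepsilon^2\tau/(16K)$, which completes (i).

(ii) Insert $s\xi_n$ in (8), with $\xi_n$ from Lemma 2(c) and $0<s<\varepsilon$. Apply Fatou's lemma and let $s\uparrow\varepsilon$.

(iii) Take $L$ and $w$ from Lemma 4 with $\eta=\tau/K$. Since $\lambda\le\tau/K$, we have $\int w\le9\tau/K$.

If $\Delta_t\le1/20$, then $(\varepsilon+2\Delta_t)/(1-\varepsilon)\le3/8$. Lemma 3(a) and convexity of $\Phi^{-1}$ on $[1/2,7/8]$ then give

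$$\rho(t)\le4(\varepsilon+2\Delta_t)\le6/5.$$

Put $\beta=6/5$. If $\Delta_t>1/20$, then $\beta\le24\Delta_t$. Combining the two cases,

$$E\min\{\rho(t),\beta\}^2\le C_3(\varepsilon^2+K/N).$$

For $N\ge1600C_1^2K$, (7) also gives $\Pr\{\rho(t)>\beta\}\le\Pr(\Delta_t>1/20)\le e^{-N/800}$. Applying (4) to $G_N$, we obtain

$$R_N(L)\le C_3\Big(\varepsilon^2+\frac KN\Big)\frac{9\tau}K+\tau e^{-N/800}\le C_4\,\tau\Big(\frac1N+\frac{\varepsilon^2}K\Big).\qquad\square$$

### A.3 Proof of Section 3

**Proof of Proposition 1**

*Proof.* For $0<y<1/K$, the maps $L_t$ at the $K$ times $y+(i-1)/K$ differ only by a permutation of coordinates. So (5) holds with correlation matrix $\Gamma_K$ and $\rho\le b$. Integration over $y$ gives $B(L)^2\le b^2\tau\|\Gamma_K\|/K$.

Conversely, let $v$ be a unit eigenvector of $\Gamma_K$ for its largest eigenvalue. Choose smooth $\xi_n$ that converge pointwise to $v_i$ on $((i-1)/K,i/K)$, for each $i$. Then $\|L_t\xi_n\|_t^2\to1/(\tau\|\Gamma_K\|)$ almost everywhere. Inequality (6) and Fatou's lemma give the matching lower bound.

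If $\gamma$ is nonnegative and nonincreasing, bounding the row sums gives

$$\|\Gamma_K\|\le1+2\sum_{j=1}^{K-1}\gamma(j/K)\le1+2K\int_0^1\gamma .$$

Test the covariance operator on the constant function and use Chebyshev's integral inequality. This gives

$$\lambda\ge2\tau\int_0^1(1-s)\gamma(s)\,ds\ge\tau\int_0^1\gamma .$$

Hence $\tau\|\Gamma_K\|/K\le\tau/K+2\lambda$. $\square$
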